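# Zero-Error, Perfectly Deniable, and Perfectly Hidable Communication over Multipath Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice may or may not be sending a covert message to Bob over parallel noiseless links, an unknown subset of which is tapped by Willie. Her innocent traffic is i.i.d. over a finite alphabet, and she shares no key with Bob. We ask how much she can send if, under every message, every subset that Willie might tap has *exactly* its innocent distribution, and Bob *never* misses or misreads a message. False alarms by Bob are allowed with vanishing probability. We give a single-letter formula for this zero-error capacity, for every innocent distribution and every class of tapped subsets. More generally, we determine the largest rate at given exponents of decoding error and false alarm. With two links, either of which may be tapped, the zero-error capacity is the smaller of their min-entropies. With sufficiently many independent, identically distributed links and a single tap, it equals the ordinary deniable and hidable capacity.

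## I. Introduction

Innocent people occasionally behave in unlikely ways. A person who imitates them perfectly must do so too, and just as often. If she is also carrying a message that must not be lost, she has to deliver it even on those occasions.

Kadhe, Jaggi, Bakshi and Sprintson [1] studied such imitation over a multipath network. Their communication is *deniable* if Willie's observation is close in total variation to innocent traffic. It is *hidable* if no observation appreciably changes the probability of any message, in ratio. For an innocent distribution $P$ and a class $\mathfrak W$ of tapped subsets, they give the capacity

$$C_{h,d}=\max_{Q:\ Q_W=P_W\ \forall W\in\mathfrak W}\ \min_{W\in\mathfrak W}\,[H(Q)-H(Q_W)].$$

In their scheme Bob never makes an error when Alice is active, and hidability holds for every observation that the encoder can produce. Deniability, however, holds only on average. The encoder sends only typical sequences, so some observations settle Alice's status conclusively. We ask what remains of the capacity when Bob keeps his guarantee and Willie learns nothing at all.

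**Our contributions** are as follows. First, for every $P$ on a finite alphabet and every $\mathfrak W$, we find the zero-error capacity. It is the endpoint of an exact single-letter tradeoff between the rate and Bob's two error exponents (Theorem 1). The formula expresses one rule: when Alice must show a rare type on one subset, she may use the remaining links as she likes, provided no subset in $\mathfrak W$ looks still rarer.

Second, we evaluate the formula for several networks. In the two-link example of [1], the capacity falls from $0.811$ to $0.415$ bits. For many independent, identically distributed links, any $t$ of which may be tapped, the loss is exactly $t-1$ times the gap between the entropy and the min-entropy of a link.

The difficulty lies in achievability. Alice needs exponentially many disjointly supported distributions with the same prescribed marginals. When the tapped subsets overlap, these marginals cannot be corrected one at a time. Our main tool is an $L^1$ inequality for sums of functions of the tapped subsets, with a constant subexponential in the block-length.

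## II. Related Work

*Stealthy communication:* Hou and Kramer [2] combine stealth and secrecy on wiretap channels. Song et al. [3] extend the multipath model to a jamming adversary. Both require only asymptotic indistinguishability.

*Steganography:* Wang and Moulin [4] study capacity and error exponents when the cover distribution must be matched exactly. Their warden sees the whole transmission, and their codes use a secret key.

*Perfect secrecy without error:* Ho et al. [5] show that in an error-free perfect cipher, no key or ciphertext has probability above the reciprocal of the number of messages. This gives the converse in our two-link case. Kapre [6] uses Tverberg's theorem to build secret sharing schemes with exact privacy and recovery. There, the common distribution of each unauthorized view is produced by the construction. Here it is prescribed, and this is what can lower the rate.

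*Couplings of product distributions:* Yu's work [7] on large deviations in Strassen's transport problem is the closest to ours mathematically.

- A comparison between the divergences of two marginal types, like the one in (2) below, already appears there.
- That work treats two marginals, for which Strassen's duality is available. We allow any number of overlapping marginals.
- It seeks one coupling, whereas we need exponentially many with disjoint supports.

*Sources of our techniques:* Random binning, and discarding bins to reduce false alarms, follow [1]. Lemma 1 rests on an $L^2$ theorem of Hartz [8] and adapts his induction. We pass to $L^1$ through the classical fact that polynomials can be very small on a spectrum of logarithmic capacity zero (cf. Halmos [9]). The sampling argument in Lemma 3 is in the spirit of Talagrand [10].

## III. Problem Formulation

### A. Notational Conventions

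Logarithms are binary. We write $\Delta(A)$ for the set of distributions on $A$, $\|\cdot\|$ for the $\ell^1$ norm, and $H_\infty(p)=-\log\max_a p(a)$. Also, $[z]^+=\max(z,0)$ and $z^-=\max(-z,0)$.

Boldface letters denote length-$n$ sequences, and $\operatorname{tp}(\mathbf x)$ is the type of $\mathbf x$. A subscript $V$ or $W$ denotes restriction or marginalization to that set of links. For a measure $\mu$, we put $\mu(f)=\sum_{\mathbf x}\mu(\mathbf x)f(\mathbf x)$. We use the standard estimates for the number, sizes and probabilities of type classes [11].

### B. Problem Statement

There are $C$ noiseless links with finite alphabets, whose product is $\mathcal X$. Bob sees all of them. Willie sees a subset from a nonempty class $\mathfrak W$, fixed throughout the block. An innocent Alice transmits according to $P^n$, where $P\in\Delta(\mathcal X)$.

A *code* consists of distributions $\nu_1,\dots,\nu_M$ on $\mathcal X^n$ and disjoint sets $B_1,\dots,B_M\subseteq\mathcal X^n$. An active Alice sends a uniform message $m$ by sampling from $\nu_m$. Bob outputs $m$ on $B_m$, and declares her innocent outside these sets. His probabilities of decoding error (including a miss) and of false alarm are

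$$P_e=\frac1M\sum_m\nu_m(B_m^c),\qquad P_f=P^n\Big(\bigcup_m B_m\Big).$$

**Definition 1 (Perfect code).** A code is *perfect* if $(\nu_m)_W=P_W^n$ for every $m$ and every $W\in\mathfrak W$.

This is the same as setting both the deniability and the hidability tolerance of [1] to zero.

**Definition 2 (Achievability).** Let $0<E\le\infty$ and $0\le F<\infty$. A rate $R\ge0$ is *$(E,F)$-achievable* if there are perfect codes with $P_f\to0$ and

$$M\ge2^{n(R-o(1))},\qquad P_e\le2^{-n(E-o(1))},\qquad P_f\le2^{-n(F-o(1))}.$$

For $E=\infty$ we require $P_e=0$. The *zero-error capacity* $C_0$ is the supremum of the $(\infty,0)$-achievable rates, or zero if there are none.

*Toy Example:* In the example of [1], Willie taps one of two links, whose innocent marginals are Bernoulli$(1/2)$ and Bernoulli$(3/4)$. Here $C_{h,d}\approx0.811$. In a perfect code the second link carries the all-ones word with probability $(3/4)^n$ under every message. If $P_e=0$, the first link must then identify the message. This takes $M$ disjoint sets of words on the first link, each of innocent probability at least $(3/4)^n$. Hence $C_0\le\log(4/3)\approx0.415$.

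## IV. Perfectly Deniable and Hidable Encoders

### A. Main Result

Call a distribution on $\mathcal X$ *admissible* if its marginal on each $W\in\mathfrak W$ is $P_W$. Let $S$ be the union of the supports of the admissible distributions. By convexity, we can fix an admissible $Q$ with support $S$. Put $S_W=\operatorname{supp}P_W$.

For $\tau\in\Delta(S)$, define

$$d(\tau)=\max_{V\in\mathfrak W}D(\tau_V\|P_V),\qquad L_V(\tau)=H(\tau_V)+D(\tau_V\|P_V),$$

$$\varphi(\tau)=d(\tau)+H(\tau)-\max_{V\in\mathfrak W}L_V(\tau),\qquad \varphi_F(\tau)=\varphi(\tau)-[F-D(\tau\|P)]^+. \tag{1}$$

The functions $d$ and $\varphi$ are continuous. The divergence $D(\tau\|P)$ may be infinite, and $\varphi_F$ is lower semicontinuous. A sequence of type $\tau$ has $P_V^n(\mathbf x_V)=2^{-nL_V(\tau)}$.

For $W\in\mathfrak W$ and $\sigma\in\Delta(S_W)$, let

$$\mathcal T(W,\sigma)=\{\tau\in\Delta(S):\ \tau_W=\sigma,\ \ D(\tau_V\|P_V)\le D(\sigma\|P_W)\ \ \forall V\in\mathfrak W\}. \tag{2}$$

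This set is compact and convex, and $d(\tau)=D(\sigma\|P_W)$ on it. By data processing it contains the distribution

$$(\sigma\circ Q)(x)=\sigma(x_W)\,Q(x\mid x_W).$$

**Theorem 1.** *For any $P$ on a finite alphabet, any nonempty $\mathfrak W$, $0<E\le\infty$ and $0\le F<\infty$, let*

$$R^*(E,F)=\min_{W\in\mathfrak W}\ \inf_{\substack{\sigma\in\Delta(S_W)\\ D(\sigma\|P_W)<E}}\ \sup_{\tau\in\mathcal T(W,\sigma)}\varphi_F(\tau).$$

*Every rate $0\le R<R^*(E,F)$ is $(E,F)$-achievable, and no rate above $R^*(E,F)$ is. In particular,*

$$C_0=\min_{W\in\mathfrak W}\ \inf_{\sigma\in\Delta(S_W)}\ \max_{\tau\in\mathcal T(W,\sigma)}\ \min_{V\in\mathfrak W}\Big[H_\tau(X\mid X_V)+D(\sigma\|P_W)-D(\tau_V\|P_V)\Big]. \tag{3}$$

### B. Converse

Consider perfect codes achieving $R$. Under each $\nu_m$, every letter has an admissible distribution, so $\nu_m$ is supported on $S^n$.

Fix $W$ and $\sigma$ with $d_0=D(\sigma\|P_W)<E$. Choose $n$-types $\sigma_n\to\sigma$ supported in $\operatorname{supp}\sigma$. When Alice is active, Willie's observation on $W$ has type $\sigma_n$ with probability $2^{-n(d_0+o(1))}$, and $P_e$ is negligible in comparison. There are polynomially many types. So for some type $\tau_n$ with $W$-marginal $\sigma_n$, the probability $\pi_n$ that Alice sends a sequence of type $\tau_n$ and Bob decodes correctly satisfies

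$$\pi_n\ge2^{-n(d_0+o(1))}.$$

Since the code is perfect, we also have $\pi_n\le2^{-nD((\tau_n)_V\|P_V)}$ for every $V\in\mathfrak W$. Passing to a subsequence, we may therefore assume that $\tau_n\to\tau\in\mathcal T(W,\sigma)$.

Let $N$ be the number of sequences of type $\tau_n$ in $\bigcup_mB_m$. Then

$$M\pi_n\overset{(a)}{\le}N\,2^{-n\max_VL_V(\tau_n)}\overset{(b)}{\le}2^{n\left(H(\tau_n)-[F-D(\tau_n\|P)]^+-\max_VL_V(\tau_n)+o(1)\right)}.$$

Here (a) holds because the $B_m$ are disjoint and $\nu_m(\mathbf x)\le P_V^n(\mathbf x_V)$. Step (b) combines $N\le2^{nH(\tau_n)}$ with $N2^{-n(H(\tau_n)+D(\tau_n\|P))}\le P_f$. Thus

$$R\le\varphi(\tau)-[F-D(\tau_n\|P)]^++o(1).$$

If $\tau_n\ll P$ infinitely often, then $D(\tau_n\|P)\to D(\tau\|P)$ along those $n$, and $R\le\varphi_F(\tau)$.

Otherwise some $x\in S$ has $P(x)=0$ and $\sigma(x_W)>0$. For $0<s<1$, the distribution $(1-s)\tau+s(\sigma\circ Q)$ then lies in $\mathcal T(W,\sigma)$ and has infinite divergence from $P$. Its value of $\varphi_F$ tends to $\varphi(\tau)\ge R$ as $s\to0$.

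In both cases $R\le\sup_{\mathcal T(W,\sigma)}\varphi_F$, which proves the converse.

### C. Achievability

We use three lemmas, proved in the Appendix. The first says that a small sum of functions of the tapped subsets can be written with small summands.

**Lemma 1.** *Let $Q'$ have support $S$, and let $\mathfrak V\subseteq\mathfrak W$ be nonempty. There are constants $K_n=2^{o(n)}$ such that every function on $S^n$ of the form $f(\mathbf x)=\sum_{V\in\mathfrak V}f_V(\mathbf x_V)$ has a representation of this form with*

$$\sum_{V\in\mathfrak V}Q'^n(|f_V|)\le K_n\,Q'^n(|f|).$$

Let $\mathcal F_n$ be the space of these functions for $\mathfrak V=\mathfrak W$. Give it the norm

$$\|f\|_*=\min\Big\{\sum_{V\in\mathfrak W}P_V^n(|f_V|):\ f=\sum_{V\in\mathfrak W}f_V\text{ on }S^n\Big\}.$$

The second lemma produces a measure that uses only chosen types, has nearly innocent marginals, and controls this norm.

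**Lemma 2.** *Let $G$ be a relatively open subset of $\Delta(S)$ that meets every $\mathcal T(W,\sigma)$. There is $c>0$ such that, for all large $n$, some nonnegative measure $\mu$ on $S^n$ is constant on type classes, is supported on types in $G$, and satisfies*

$$|\mu_V(\mathbf y)-P_V^n(\mathbf y)|\le2^{-cn}P_V^n(\mathbf y)\quad\text{for all }V\in\mathfrak W\text{ and all }\mathbf y, \tag{4}$$

$$\mu(|f|)\ge2^{-o(n)}\|f\|_*\quad\text{uniformly over }f\in\mathcal F_n. \tag{5}$$

The third shows that a sparse random part of its support can carry exactly innocent marginals.

**Lemma 3.** *Let $\mu$ satisfy (4) and (5), and fix $\gamma>0$. Let $B$ contain each $\mathbf x\in\operatorname{supp}\mu$ independently with probability $\alpha(\mathbf x)>0$, where either $\alpha(\mathbf x)=1$ or*

$$\mu(\mathbf x)/\alpha(\mathbf x)\le2^{-\gamma n}\min_{V\in\mathfrak W}P_V^n(\mathbf x_V). \tag{6}$$

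*With probability tending to one, $B$ supports a distribution $\nu$ with $\nu_V=P_V^n$ for all $V\in\mathfrak W$.*

**Codebook:** Fix $0\le R<R_1<R_2<R^*(E,F)$ and a finite $E'\in(0,E)$. If $E=\infty$, take $E'>\max_{\Delta(S)}d$. The set

$$G=\{\tau\in\Delta(S):\ d(\tau)>E'\ \text{ or }\ \varphi_F(\tau)>R_2\}$$

is relatively open. It meets $\mathcal T(W,\sigma)$ through the second condition if $D(\sigma\|P_W)<E$, and through the first otherwise. Take $\mu$ from Lemma 2, and put

$$Z=\{\mathbf x\in\operatorname{supp}\mu:\ d(\operatorname{tp}(\mathbf x))>E'\},\qquad M_1=\lceil2^{nR_1}\rceil.$$

Independently assign each $\mathbf x\in\operatorname{supp}\mu\setminus Z$ to at most one of the bins $B_1,\dots,B_{M_1}$. If its type is $\tau$, each bin is chosen with probability

$$\alpha(\mathbf x)=2^{-n[F-D(\tau\|P)]^+}/M_1.$$

By (4), the type class of $\tau$ has $\mu$-mass at most $2\cdot2^{-nd(\tau)}$. Since $\mu$ is constant on this class, for every $V\in\mathfrak W$ and large $n$,

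$$\frac{\mu(\mathbf x)}{\alpha(\mathbf x)P_V^n(\mathbf x_V)}\le2(n+1)^{|S|}M_12^{-n\varphi_F(\tau)}\le2^{-n(R_2-R_1)/2}.$$

So Lemma 3 applies to each $Z\cup B_m$, with $\alpha=1$ on $Z$. Also, summing over types gives

$$\mathbb E\,P^n(B_m)\le(n+1)^{|S|}2^{-nF}/M_1. \tag{7}$$

Call bin $m$ *good* if $Z\cup B_m$ satisfies the conclusion of Lemma 3 and $P^n(B_m)$ is at most four times the right side of (7). For large $n$, each bin is good with probability at least $1/2$. Fix an assignment with at least $M_1/2$ good bins, and keep $M=\lceil2^{nR}\rceil$ of them.

**Encoding and Decoding:** For a retained bin $m$, Alice uses the distribution $\nu_m$ on $Z\cup B_m$ given by Lemma 3. Bob uses the retained bins as his decoding sets.

**Deniability and Hidability:** The code is perfect by the choice of $\nu_m$.

**Reliability:** We have $P_f\le2^{-n(F+R_1-R-o(1))}$. A decoding error requires a sequence in $Z$. Since the code is perfect,

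$$\nu_m(Z)\le\sum_{V\in\mathfrak W}P_V^n\{\mathbf y:D(\operatorname{tp}(\mathbf y)\|P_V)>E'\}\le|\mathfrak W|(n+1)^{|S|}2^{-nE'}.$$

For finite $E$, let $E'$ increase to $E$ sufficiently slowly with $n$. For $E=\infty$, the set $Z$ is empty and $P_e=0$. This proves Theorem 1. ∎

*Remark 1.* The set $\mathcal T(W,P_W)$ consists of the admissible distributions, and the maximum of $\varphi$ over it is $C_{h,d}$. If $Q^*$ attains this maximum, then $\sigma\circ Q^*\in\mathcal T(W,\sigma)$. By continuity, $R^*(E,0)\uparrow C_{h,d}$ as $E\downarrow0$.

*Remark 2.* If $P$ has full support, the converse needs only that the ratios $(\nu_m)_W/P_W^n$ lie between two positive constants. For such $P$, Theorem 1 is therefore unchanged if deniability and hidability are both measured by pointwise ratios, with any fixed tolerances below one.

## V. Evaluation of the Zero-Error Capacity

**Corollary 1.** *$C_0>0$ if and only if, for every $W\in\mathfrak W$, every symbol of $S_W$ has at least two extensions in $S$.*

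*Proof.* If $a\in S_W$ has only one extension, take $\sigma$ to be the point mass at $a$ and $V=W$ in (3). This gives $C_0=0$. Otherwise $Q(x\mid x_V)<1$ for all $x\in S$ and $V\in\mathfrak W$. For $\tau=\sigma\circ Q$ we have $d(\tau)=D(\tau\|Q)$. Hence $\varphi(\tau)=\min_V\mathbb E_\tau[-\log Q(X\mid X_V)]$, which is bounded away from zero. ∎

**Corollary 2.** *If $C=2$ and $\mathfrak W=\{\{1\},\{2\}\}$, then $C_0=\min\{H_\infty(P_1),H_\infty(P_2)\}$.*

*Proof.* Take $W=\{1\}$. The term $V=\{2\}$ in (3) is at most $H(\sigma)+D(\sigma\|P_1)$, whose minimum over $\sigma$ is $H_\infty(P_1)$. On the other hand, $\tau=\sigma\times P_2$ gives $\varphi(\tau)=\min\{H(P_2),\,H(\sigma)+D(\sigma\|P_1)\}$, which is at least the claimed value. The case $W=\{2\}$ is symmetric. ∎

So the bound in the toy example is tight. With more links, Alice can offset a low-entropy type on one link by using high-entropy types on the others.

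**Corollary 3.** *Suppose the innocent links are independent with common distribution $p$, and $\mathfrak W$ consists of all $t$-subsets, $1\le t<C$. Put $h=H(p)$ and $h_\infty=H_\infty(p)$, so that $C_{h,d}=(C-t)h$.*

1. *If $C\le2t$, then $C_0=(C-t)h_\infty$.*
2. *If $C$ is sufficiently large in terms of $p$ and $t$, then $C_0=C_{h,d}-(t-1)(h-h_\infty)$.*

*Proof.* Write $L(q)=H(q)+D(q\|p)$, which is linear in $q$ and at least $h_\infty$. If $\tau=\sigma\times q^{C-t}$ belongs to $\mathcal T(W,\sigma)$, then

$$\varphi(\tau)=\min_V\Big[\sum_{i\in W\setminus V}L(\sigma_i)+(C-t-j)H(q)-jD(q\|p)\Big],\qquad j=|W\setminus V|. \tag{8}$$

The choice $q=p$ is always allowed and gives $C_0\ge(C-t)h_\infty$.

For part 1, let $\sigma$ put a most likely symbol on every link of $W$, and choose $V\supseteq W^c$. For any $\tau\in\mathcal T(W,\sigma)$, we have $H_\tau(X\mid X_V)=0$ and $D(\tau_V\|P_V)\ge(2t-C)h_\infty$. So (3) is at most $(C-t)h_\infty$.

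For the upper bound in part 2, let $C\ge2t$. Let $\sigma$ put a most likely symbol on each link of a set $U\subset W$ of size $t-1$, and distribution $p$ on the remaining link. The constraints (2) for the sets $U\cup\{i\}$ force $\tau_i=p$ for every $i\notin U$. Taking $V$ disjoint from $U$ gives

$$\varphi(\tau)\le(t-1)h_\infty+(C-t+1)h-th=C_{h,d}-(t-1)(h-h_\infty).$$

For the lower bound, let $u$ be uniform on $\operatorname{supp}p$. If $p=u$, then $h=h_\infty$ and we are done. Otherwise, given $W$ and $\sigma$, put

$$\kappa=\min_{i\in W}\big[D(\sigma\|p^t)-D(\sigma_{W\setminus\{i\}}\|p^{t-1})\big],$$

and let $i^*$ attain the minimum. The chain rule and convexity give $\kappa\ge D(\sigma_{i^*}\|p)$, and $\kappa$ is bounded in terms of $p$.

Take $q=p+a\sqrt\kappa\,(u-p)$. Since divergence is at most a constant times $\chi^2$-divergence, a small $a=a(p,t)>0$ ensures both $a\sqrt\kappa\le1$ and $tD(q\|p)\le\kappa$. Every $V\ne W$ omits a link of $W$, so $\tau=\sigma\times q^{C-t}$ lies in $\mathcal T(W,\sigma)$.

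Concavity of entropy and Pinsker's inequality give $H(q)\ge h+c_1\sqrt\kappa$ and $L(\sigma_{i^*})\ge h-c_2\sqrt\kappa$, with $c_1,c_2>0$ depending only on $p$ and $t$. By (8),

$$\varphi(\tau)\ge C_{h,d}-(t-1)(h-h_\infty)+\big((C-2t)c_1-c_2-\sqrt\kappa\big)\sqrt\kappa.$$

For large $C$, the last term is nonnegative for every $\sigma$. ∎

## VI. Conclusion

For i.i.d. innocent traffic over finite alphabets, we found the zero-error capacity of perfectly deniable and hidable communication, and the tradeoff between rate and Bob's two error exponents. The encoders solve linear feasibility problems of exponential size. We do not know whether efficient encoders attain the same rates.

## Appendix: Proofs of Lemmas

### A. Proof of Lemma 1

Let $\mathsf H=L^2(Q')$, and let $\Pi_1,\dots,\Pi_r$ be the conditional expectations given $x_V$, for $V\in\mathfrak V$. On the full Fock space $\bigoplus_{n\ge0}\mathsf H^{\otimes n}$, define

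$$T_j=\bigoplus_{n\ge0}\Pi_j^{\otimes n},\qquad A=\sum_{j=1}^rT_j.$$

Let $A_n$ be the restriction of $A$ to $\mathsf H^{\otimes n}=L^2(Q'^n)$. The functions in the lemma are those in the range of $A_n$.

*Step 1: A spectral gap.* Hartz [8, Section 5] proved that for any subspaces $E_1,\dots,E_r$ of a finite-dimensional complex Hilbert space, the algebraic sum of the full Fock spaces $\bigoplus_{n\ge0}E_j^{\otimes n}$ is closed. Thus the operator $J(h_1,\dots,h_r)=\sum_jT_jh_j$ has closed range. Since $A=JJ^*$, the nonzero spectrum $\Lambda$ of $A$ is a compact subset of $[a,r]$ for some $a>0$.

*Step 2: The spectrum is countable.* We prove this for arbitrary orthogonal projections $\Pi_j$ on a finite-dimensional space, by induction on $r$. The case $r=1$ is clear.

Let $U$ be the intersection of their ranges. Expand $\mathsf H^{\otimes n}=(U\oplus U^\perp)^{\otimes n}$ into $2^n$ summands. On a summand with $k$ factors $U^\perp$, the operator $A_n$ acts as $I\otimes\sum_j(\Pi_j|_{U^\perp})^{\otimes k}$. It therefore suffices to treat $U=0$.

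In that case, any product $w$ of the $\Pi_j$ in which all of them occur has norm below one. Indeed, a vector whose norm it preserves is fixed by every $\Pi_j$. So $\bigoplus_nw^{\otimes n}$ is compact. Let $t_j$ be the image of $T_j$ modulo compact operators, and let $\mathcal A$ be the unital $C^*$-algebra that these images generate. Then

$$t_1\mathcal At_2\mathcal A\cdots\mathcal At_r=0.$$

In an irreducible representation $\pi$ of $\mathcal A$, every nonzero vector is cyclic. This identity therefore forces $\pi(t_j)=0$ for some $j$. The spectrum of $\pi(\sum_it_i)$ is then contained in that of $A-T_j$.

Every spectral value of $\sum_it_i$ occurs in some irreducible representation. Hence the essential spectrum of $A$ lies in $\bigcup_j\operatorname{spec}(A-T_j)$, which is countable by induction. The rest of the spectrum of the self-adjoint operator $A$ consists of isolated points, so it too is countable.

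*Step 3: Small polynomials.* Enumerate $\Lambda$ as $z_1,z_2,\dots$, allowing repetitions. The continuous functions

$$u_m(z)=\prod_{i\le m}(|z-z_i|/r)^{2^{-i}}$$

decrease to zero at each point of $\Lambda$. By Dini's theorem they do so uniformly. With $N=2^m$, the polynomial

$$q(z)=\prod_{i\le m}(1-z/z_i)^{2^{m-i}}$$

has degree below $N$, satisfies $q(0)=1$, and obeys $|q|\le(ru_m/a)^N$ on $\Lambda$.

Fix $\epsilon>0$ and put $\beta=\min_{x\in S}Q'(x)$. Choose $m$ so that $|q|\le\beta^{N/(2\epsilon)}$ on $\Lambda$. For $k=\lceil\epsilon n/N\rceil$, we then have $|q^k|\le\beta^{n/2}$ on $\Lambda$.

*Step 4: The decomposition.* Norms are now taken with respect to $Q'^n$. Let $s$ be the polynomial $(1-q(z)^k)/z$. For $f$ in the range of $A_n$, put

$$g=s(A_n)f+A_n^{-1}q(A_n)^kf,$$

with the inverse taken on that range. Then $A_ng=f$.

Conditional expectations contract $L^1$, so $A_n$ has $L^1$ operator norm at most $r$. Expanding $s$ shows that the first term of $g$ has $L^1$ norm at most $(1+r/a)^{Nk}\|f\|_1$. The second has $L^2$ norm, and hence $L^1$ norm, at most $a^{-1}\beta^{n/2}\|f\|_2\le a^{-1}\|f\|_1$.

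Thus $f=\sum_j\Pi_j^{\otimes n}g$ is a representation with constant

$$r\big[(1+r/a)^{\epsilon n+N}+1/a\big].$$

Since $a$ does not depend on $\epsilon$, and $N$ does not depend on $n$, the best constant is $2^{o(n)}$. ∎

### B. Proof of Lemma 2

We cut $Q^n$ into finitely many pieces. Each piece is then dropped or moved into $G$, preserving those marginals to which it contributes appreciably.

*Step 1: Moving one type.* For $\theta\in\Delta(S)$, put $\ell=\theta/Q$ and $d_\theta=D(\theta\|Q)$. Let $\mathfrak W_\theta$ consist of those $V\in\mathfrak W$ for which $\ell$ is a function of $x_V$ on $S$, or equivalently $\theta=\theta_V\circ Q$. By the chain rule, $D(\theta_V\|P_V)\le d_\theta$, with equality exactly for $V\in\mathfrak W_\theta$.

Suppose $\mathfrak W_\theta$ is nonempty, and pick $W$ in it. Then $\theta\in\mathcal T(W,\theta_W)$. Mix a point of $G\cap\mathcal T(W,\theta_W)$ with a small positive multiple of $\theta$. This gives $\tau\in G\cap\mathcal T(W,\theta_W)$ whose support is $\{\ell>0\}$ and which, by convexity, satisfies

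$$D(\tau_V\|P_V)<d_\theta\quad\text{for }V\in\mathfrak W\setminus\mathfrak W_\theta. \tag{9}$$

Since $\tau_W=\theta_W$, we have $\mathbb E_\tau\log\ell=d_\theta$. For $V\in\mathfrak W_\theta$ we have $\theta_V=\ell P_V$, and so

$$d_\theta\ge D(\tau_V\|P_V)=D(\tau_V\|\theta_V)+\mathbb E_\tau\log\ell=D(\tau_V\|\theta_V)+d_\theta.$$

Hence $\tau_V=\theta_V$. Define $Q'=\tau/\ell$ where $\ell>0$, and $Q'=Q$ where $\ell=0$. Then $Q'$ is a distribution with support $S$, and

$$Q'_V=P_V,\qquad\tau=\theta_V\circ Q'\qquad\text{for all }V\in\mathfrak W_\theta. \tag{10}$$

By (9), we can choose $\rho,\zeta>0$ such that every $\omega\in\Delta(S)$ with $\|\omega-\tau\|<\rho$ lies in $G$ and satisfies

$$D(\omega_W\|P_W)\ge d_\theta-\zeta,\qquad D(\omega_V\|P_V)\le d_\theta-2\zeta\quad(V\notin\mathfrak W_\theta). \tag{11}$$

*Step 2: The pieces.* For each $\theta$, choose $\delta_\theta>0$ with $3\delta_\theta<\|\theta-\theta_V\circ Q\|$ for all $V\notin\mathfrak W_\theta$. If $\mathfrak W_\theta$ is nonempty, also require $4\delta_\theta<\rho$.

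By compactness, $\Delta(S)$ has a finite partition $(A_\theta)_{\theta\in\Theta}$ with each $A_\theta$ inside the $\delta_\theta$-ball about $\theta$. Fix $0<\eta<1/2$ with $2\eta<\min_{\theta\in\Theta}\delta_\theta$. Let $I$ be a uniformly random set of $k=\lfloor\eta n\rfloor$ time instants.

For $\theta\in\Theta$, let $\mathbf X\sim Q^n$ be independent of $I$, and define

$$\lambda^\theta(\mathbf x)=\Pr[\mathbf X=\mathbf x,\ \operatorname{tp}(\mathbf X_I)\in A_\theta].$$

Then $\sum_\theta\lambda^\theta=Q^n$. Define $\tilde\lambda^\theta$ in the same way, but draw the letters outside $I$ from $Q'$. Let $\mu^\theta$ be the restriction of $\tilde\lambda^\theta$ to $\{\|\operatorname{tp}(\mathbf x)-\tau\|<\rho\}$. If $\mathfrak W_\theta$ is empty, put $\tilde\lambda^\theta=\mu^\theta=0$.

The measure $\mu=\sum_\theta\mu^\theta$ is constant on type classes and supported on types in $G$.

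*Step 3: The marginals.* We claim that, for some exponentially small $\epsilon_n$, the following hold pointwise:

$$\tilde\lambda^\theta_V=\lambda^\theta_V,\qquad(\tilde\lambda^\theta-\mu^\theta)_V\le\epsilon_nP_V^n\qquad(V\in\mathfrak W_\theta), \tag{12}$$

$$\lambda^\theta_V\le\epsilon_nP_V^n,\qquad\mu^\theta_V\le\epsilon_nP_V^n\qquad(V\notin\mathfrak W_\theta). \tag{13}$$

Summing over $\theta$ then gives (4). Write $\delta=\delta_\theta$. We use Hoeffding's inequalities for independent variables and for sampling without replacement [12]. All bounds are uniform in the sequence $\mathbf y$ on which we condition.

The equality in (12) follows from (10). In the experiment defining $\tilde\lambda^\theta$, the sequence $\mathbf X_V$ has distribution $P_V^n$ and is independent of $I$. Condition on $\mathbf X_V=\mathbf y$. Given $I$ as well, the letters are independent, and their expected type is within $2k/n<\delta$ of $\operatorname{tp}(\mathbf y)\circ Q'$. So, except with exponentially small probability,

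$$\|\operatorname{tp}(\mathbf y_I)-\operatorname{tp}(\mathbf y)\|\le\delta,\qquad\|\operatorname{tp}(\mathbf X)-\operatorname{tp}(\mathbf y)\circ Q'\|\le2\delta.$$

If also $\operatorname{tp}(\mathbf X_I)\in A_\theta$, then $\|\operatorname{tp}(\mathbf y)-\theta_V\|\le2\delta$. By (10), this gives $\|\operatorname{tp}(\mathbf X)-\tau\|\le4\delta<\rho$, proving (12).

For the first bound in (13), condition on $\mathbf X_V=\mathbf y$ in the experiment defining $\lambda^\theta$. Except with exponentially small probability, $\operatorname{tp}(\mathbf X_I)$ is within $\delta$ of $\operatorname{tp}(\mathbf y_I)\circ Q$. It cannot then lie in $A_\theta$, since that would give $\|\theta-\theta_V\circ Q\|\le3\delta$.

For the second bound, we may assume $\mathfrak W_\theta$ is nonempty. Since $\mu^\theta_W\le\lambda_W^\theta\le P_W^n$, (11) bounds the total mass of $\mu^\theta$ by $2^{-n(d_\theta-\zeta-o(1))}$. Also by (11), each type class charged by $\mu_V^\theta$ has $P_V^n$-mass at least $2^{-n(d_\theta-2\zeta+o(1))}$. Both measures are constant on that class, so their ratio is at most $2^{-n(\zeta-o(1))}$.

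*Step 4: The norm bound.* Let $K=2^{o(n)}$, $K\ge1$, bound the constants of Lemma 1 for $(Q,\mathfrak W)$ at length $n$, and for the finitely many pairs $(Q',\mathfrak W_\theta)$ at length $n-k$.

Take $f=\sum_Vf_V$ with $\sum_VP_V^n(|f_V|)=\|f\|_*=1$, and put $f^\theta=\sum_{V\in\mathfrak W_\theta}f_V$. Suppose $\mathfrak W_\theta$ is nonempty. Fix $I$ and $\mathbf x_I$, and regard $f^\theta$ as a function $g$ of the other $n-k$ letters. By Lemma 1 and (10), there is a representation $g=\sum_{V\in\mathfrak W_\theta}g_V$ on $S^{n-k}$ with

$$Q^{n-k}(|g|)\le\sum_{V\in\mathfrak W_\theta}P_V^{n-k}(|g_V|)\le K\,Q'^{\,n-k}(|g|).$$

Averaging over $I$ and over the $\mathbf x_I$ with type in $A_\theta$ gives $\lambda^\theta(|f^\theta|)\le K\tilde\lambda^\theta(|f^\theta|)$. This also holds when $\mathfrak W_\theta$ is empty, since then $f^\theta=0$. By (12) and (13),

$$\lambda^\theta(|f|)\le\lambda^\theta(|f^\theta|)+\epsilon_n,\qquad\tilde\lambda^\theta(|f^\theta|)\le\mu^\theta(|f^\theta|)+\epsilon_n\le\mu^\theta(|f|)+2\epsilon_n.$$

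Summing over $\theta$ and applying Lemma 1 to $Q$, we get

$$1\le K\,Q^n(|f|)\le K^2\big(\mu(|f|)+3|\Theta|\epsilon_n\big).$$

So $\mu(|f|)\ge1/(2K^2)$ for large $n$, which is (5). ∎

### C. Proof of Lemma 3

Put $w(\mathbf x)=\mu(\mathbf x)1_B(\mathbf x)/\alpha(\mathbf x)$ on $\operatorname{supp}\mu$, so that $\mathbb Ew=\mu$. Define

$$\Gamma=\sup_{\|f\|_*\le1}|\mu(f^-)-w(f^-)|.$$

Suppose $B$ supports no distribution with the required marginals. By Farkas' lemma, some $f\in\mathcal F_n$ is nonnegative on $B$ and has $Q^n(f)<0$. Normalize it so that $\|f\|_*=1$. Then $w(f^-)=0$, and (4) gives $\mu(f)\le2^{-cn}$. By (5), for large $n$,

$$\Gamma\ge\mu(f^-)=\tfrac12\big(\mu(|f|)-\mu(f)\big)\ge2^{-o(n)}.$$

By Markov's inequality, it suffices to show that $\mathbb E\Gamma$ is exponentially small.

Sequences with $\alpha(\mathbf x)=1$ contribute nothing to $\Gamma$, and we omit them from the sums below. Let $\xi_{\mathbf x}$ be independent uniform signs. The contraction principle [13, Theorem 4.12] states that, for a bounded set $T\subset\mathbb R^N$ and a 1-Lipschitz function $\psi$ with $\psi(0)=0$,

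$$\mathbb E\sup_{v\in T}\Big|\sum_i\xi_i\psi(v_i)\Big|\le2\,\mathbb E\sup_{v\in T}\Big|\sum_i\xi_iv_i\Big|.$$

Symmetrization, followed by this principle for fixed $B$ with $\psi(z)=z^-$, gives

$$\mathbb E\Gamma\le4\,\mathbb E\sup_{\|f\|_*\le1}\Big|\sum_{\mathbf x}\xi_{\mathbf x}w(\mathbf x)f(\mathbf x)\Big|\le4\,\mathbb E\max_{V\in\mathfrak W,\ \mathbf y\in S_V^n}|U_{V,\mathbf y}|,$$

where

$$U_{V,\mathbf y}=\sum_{\mathbf x:\ \mathbf x_V=\mathbf y}\frac{\xi_{\mathbf x}w(\mathbf x)}{P_V^n(\mathbf y)}.$$

Let $b=2^{-\gamma n}$. The summands of $U_{V,\mathbf y}$ are independent and centered, and by (6) they are bounded by $b$. Their variances sum to at most $b\,\mu_V(\mathbf y)/P_V^n(\mathbf y)\le2b$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $\mathbb E\exp(\pm U_{V,\mathbf y}/\sqrt b)\le e^2$. Jensen's inequality now yields

$$\mathbb E\Gamma\le4\sqrt b\,\big(2+\ln(2|\mathfrak W||S|^n)\big),$$

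which is exponentially small. ∎

## References

[1] S. Kadhe, S. Jaggi, M. Bakshi, and A. Sprintson, "Reliable, deniable, and hidable communication over multipath networks," arXiv:1401.4451, 2014.

[2] J. Hou and G. Kramer, "Effective secrecy: Reliability, confusion and stealth," in *Proc. IEEE ISIT*, 2014.

[3] J. Song, Q. Zhang, S. Kadhe, M. Bakshi, and S. Jaggi, "Stealthy communication over adversarially jammed multipath networks," *IEEE Trans. Commun.*, vol. 68, pp. 7473–7484, 2020.

[4] Y. Wang and P. Moulin, "Perfectly secure steganography: Capacity, error exponents, and code constructions," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] S.-W. Ho, T. H. Chan, A. Grant, and C. Uduwerelle, "Error free perfect secrecy systems," arXiv:1207.1860, 2012.

[6] S. Kapre, "Duality can increase the complexity of perfect secret sharing," arXiv:2612.42440, 2026.

[7] L. Yu, "Asymptotics for Strassen's optimal transport problem," arXiv:1912.02051, 2019.

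[8] M. Hartz, "Topological isomorphisms for some universal operator algebras," *J. Funct. Anal.*, vol. 263, 2012; arXiv:1204.1940.

[9] P. R. Halmos, "Capacity in Banach algebras," *Indiana Univ. Math. J.*, vol. 20, 1971.

[10] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, vol. 108, 1990.

[11] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
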